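# Weakly Private Information Retrieval with Unequal Trust: A Mutual Information Converse That Is Exact at High Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the W-PIR$^\#$ code of Zhao, Huang, Zhou and Tian can be improved under the mutual information (MI) metric. A user retrieves one of $K$ equally likely messages from $N$ non-colluding replicated servers, and the leakage to each server is weighted according to its trustworthiness. We first solve the heterogeneous probability allocation problem for this code by a one-parameter recursion. We then prove a converse for all single-round, zero-error codes, with no assumption of linearity and no limit on message or answer lengths. For all $N,K\ge2$ and all weights, it matches W-PIR$^\#$ exactly on an interval of download costs adjacent to perfect privacy. For $N\ge3$, the match persists until the normalized slope of the tradeoff reaches $\ln(1+c_0K)$, which for large $K$ is best possible up to an additive constant. Consequently, for $N\ge3$, no code improves on the leakage of W-PIR$^\#$ by more than a factor $1+c_1/\ln K$, whatever the weights and the download cost. Here $c_0$ and $c_1$ are absolute constants, which we do not optimize.

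## 1 Introduction

Private information retrieval (PIR), introduced by Chor et al. [1], lets a user obtain one of $K$ messages from $N$ servers without telling any server which one. Sun and Jafar [2] determined the minimum download cost, and the TSC code of Tian, Sun and Chen [3] attains it with short messages.

Weakly private information retrieval (W-PIR) accepts some leakage in return for a smaller download. Under the MI metric, Lin et al. [4] obtained W-PIR codes by biasing the random key of the TSC code. Qian et al. [5] added a direct download from a single server. Zhao et al. [6] introduced unequal trust weights and the general W-PIR$^\#$ code. They optimized its MI leakage for equal weights. For unequal weights they gave numerical results and conjectured a time-sharing structure.

Much less is known about arbitrary codes. The MI converse of [4] restricts the query and answer alphabets, and it is shown there to be tight for $N=K=2$ when only one server may leak. The bounds of Anand et al. [7] apply to Sun–Jafar-type schemes. The single-server tradeoff is known [8]. To our knowledge, no tight MI converse has been published for $N\ge3$ at any download cost strictly between the two extremes.

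In this work we give such a converse, for every finite $N$ and $K$ and every choice of weights. We first find the optimal W-PIR$^\#$ allocation, which for $N\ge3$ confirms the conjecture of [6]. We then show that at high privacy its optimality certificate remains valid for all single-round, zero-error codes. The proof assigns to each query of an arbitrary code a weighted family of TSC query supports. The main obstacle is that an answer may be longer than any TSC answer, so that these weights sum to more than one. For $N\ge3$, the range of exactness is wide enough to bound the ratio between the W-PIR$^\#$ leakage and the optimum by $1+c_1/\ln K$ everywhere. This includes arbitrarily small leakage and arbitrarily unequal weights.

Section 2 gives the model, and Section 3 the optimal allocation. Section 4 contains the converse for $N\ge3$. Section 5 treats two servers and shows where exact optimality fails. Section 6 concludes, and the longer proofs are in the appendices.

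## 2 Preliminaries

We write $[1:K]=\{1,\dots,K\}$, $x^\pm=\max\{\pm x,0\}$, $\theta=1/(N-1)$ and $C_w=\binom{K-1}{w}$. Throughout, $N,K\ge2$.

### 2.1 Information Retrieval Systems

We use the model of [6]. Every server stores independent messages $W_1,\dots,W_K$, each consisting of $L$ uniform symbols. The desired index $M$ is uniform on $[1:K]$. From $M$ and a private random key, both independent of the messages, the user forms queries $Q_1,\dots,Q_N$ in arbitrary finite sets. We regard queries to different servers as distinct.

The answer $A^{(q)}$ to a query $q$ is a function of the messages, and its length depends only on $q$. The user must recover $W_M$ without error. A code has download cost at most $D$ if, for each value of $M$, the expected total answer length is at most $DL$.

It is convenient to replace $D$ by
$$Z=N-(N-1)D .$$
The minimum cost $D=1$ corresponds to $Z=1$. The optimal cost under perfect privacy [2] corresponds to $Z^*=N^{1-K}$.

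### 2.2 The MI Leakage Metric

Given weights $0<\gamma_1\le\dots\le\gamma_N$, the leakage in nats is
$$\rho=\sum_n\gamma_nI(M;Q_n).$$
Let $\rho^*(Z)$ be its infimum over all codes of cost at most $D$.

For a distribution $\omega$ on $[1:K]$, let $\Delta(\omega)=\sum_k\omega(k)\ln(K\omega(k))$. If $\omega_q$ is the posterior of $M$ given the query $q$, then $I(M;Q_n)=\mathbb E\,\Delta(\omega_{Q_n})$. We use the Gibbs variational inequality: for $\beta>0$ and $\ell\in\mathbb R^K$,
$$\sum_k\omega(k)\ell_k-\beta\Delta(\omega)\le\beta\ln\Big(\frac1K\sum_ke^{\ell_k/\beta}\Big),\tag{1}$$
with equality when $\omega(k)\propto e^{\ell_k/\beta}$.

### 2.3 The TSC Code and the W-PIR$^\#$ Code

Let $L=N-1$, identify the alphabet with an abelian group, and put $W_k[0]=0$. A vector query $q\in[0:N-1]^K$ is answered by $\sum_kW_k[q_k]$. The zero vector receives an empty answer. To retrieve $W_k$, the W-PIR$^\#$ code uses one of two kinds of pattern.

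* **TSC pattern.** The $N$ queries share a vector $F\in[0:N-1]^{K-1}$ outside coordinate $k$. Their $k$-th coordinates form a permutation of $[0:N-1]$.
* **Pattern $\#$.** One server is asked for all of $W_k$, and the others receive the zero vector.

An *allocation* is a distribution on patterns for each $k$. It is *clean* if it never uses $\#$. Its value of $Z$ is the minimum over $k$ of the probability that it uses $\#$ or $F=0$.

Let $\rho_\#(Z)$ be the minimum leakage at cost at most $D$ over all allocations, and let $\rho_0(Z)$ be the minimum over clean allocations. Both functions are convex and nondecreasing on $Z\le1$, and both vanish at $Z^*$. Clearly $\rho^*\le\rho_\#\le\rho_0$.

## 3 W-PIR$^\#$: The Optimal Heterogeneous Allocation

### 3.1 The Proposed Allocation

Fix a normalized slope $b>0$, and put $\beta_n=\gamma_n/(\gamma_1b)\ge1/b$. Given $\delta\ge0$, start from $u_{n,K}=0$ and define, for decreasing $w$,
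$$
\begin{aligned}
s_{n,w}&=\delta+\sum_{i\ne n}u_{i,w+1},&&0\le w\le K-1,\\
u_{n,w}&=\beta_n\ln\Big(1+\frac{K-w}{w}\big(1-e^{-s_{n,w}/\beta_n}\big)\Big),&&1\le w\le K-1 .
\end{aligned}\tag{2}
$$
These quantities vanish at $\delta=0$, and they are continuous and strictly increasing in $\delta$. We fix $\delta=\delta(b)\in(0,1)$ by requiring
$$\min_ns_{n,0}=1,\tag{3}$$
and let $n^*$ attain the minimum. Define the line
$$\mathcal L_b(Z)=\gamma_1b\,\big(Z-\delta(b)\big).$$

The recursion gives $we^{u_{n,w}/\beta_n}+(K-w)e^{-s_{n,w}/\beta_n}=K$. By (1), for every $\omega$ and every set $T$ of size $w\in[1:K-1]$,
$$\omega(T)\,u_{n,w}-(1-\omega(T))\,s_{n,w}\le\beta_n\Delta(\omega).\tag{4}$$
Taking $\omega$ uniform shows that $wu_{n,w}\le(K-w)s_{n,w}$.

Now let $a_{n,0}=0$ for $n\ne n^*$, and let
$$a_{n,w}=\frac{K-w}{w}\,e^{-(u_{n,w}+s_{n,w})/\beta_n}\sum_{i\ne n}a_{i,w-1},\qquad1\le w\le K-1.\tag{5}$$
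Choose $Z_b:=a_{n^*,0}$ so that all the $a_{n,w}$ sum to one. The user draws $(n,w)$ with probability $a_{n,w}$ and draws $F$ uniformly among the vectors of Hamming weight $w$. The permutation is uniform among those that give the value $0$ to server $n$.

**Theorem 1.**

(i) *For every $b>0$, we have $Z^*<Z_b<1$, the allocation (5) has leakage $\rho_0(Z_b)=\mathcal L_b(Z_b)$, and*
$$\rho_0(Z)=\sup_{0<b'\le b}\mathcal L_{b'}(Z)\qquad\text{for }Z\le Z_b.$$

(ii) *If $N\ge3$, the equation $b(1-\delta(b))=\ln K$ has a unique solution $b_\#$. For $Z\le Z_{b_\#}$ we have $\rho_\#(Z)=\rho_0(Z)$. For $Z\ge Z_{b_\#}$ we have $\rho_\#(Z)=\mathcal L_{b_\#}(Z)$. The latter value is attained by time sharing between (5) at $b_\#$ and the pattern $\#$ at server 1.*

The proof is in Appendix A. Part (ii) is the time-sharing structure conjectured in [6, Section 5.4]. The recursion extends the equal-weight solution of [5, 6].

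### 3.2 An Example When $K=2$ and $N=3$

Here $u_{n,1}=\beta_n\ln(2-e^{-\delta/\beta_n})$. We may take $n^*=3$, so (3) reads $\delta+u_{1,1}+u_{2,1}=1$. The allocation is
$$a_{3,0}=Z_b,\qquad a_{n,1}=\frac{Z_b}{2e^{\delta/\beta_n}-1}\quad(n=1,2),\qquad a_{3,1}=0.$$
The least trusted server sees only the zero vector and vectors of full support, and it learns nothing. For equal weights and $b=b_\#$, we get $Z_b/a_{1,1}=1/(\sqrt2-1)$. This agrees with the threshold found in [5].

## 4 W-PIR: The Converse for Arbitrary Codes

### 4.1 Main Result

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds for all $N\ge3$, all $K\ge2$ and all weights. Let $B=\ln(1+c_0K)$. Then*
$$\rho^*(Z)\ge\mathcal L_b(Z)\qquad\text{for all }Z\le 1\text{ and }0<b\le B .$$
*In particular, $\rho^*=\rho_\#=\rho_0$ on the nondegenerate interval $[Z^*,Z_B]$.*

**Theorem 3.** *There is an absolute constant $c_1$ such that, for all $N\ge3$, all $K\ge2$, all weights and all $Z\le1$,*
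$$\rho^*(Z)\le\rho_\#(Z)\le\Big(1+\frac{c_1}{\ln K}\Big)\rho^*(Z).$$
*Moreover, for every code there is a W-PIR$^\#$ allocation of no larger download cost whose leakage to each server is at most $1+c_1/\ln K$ times that of the code.*

Theorem 2 says that the allocation (5) is optimal among all codes when $b\le B$. Since $\rho^*\le\gamma_1\ln K$, Theorem 3 also bounds the additive gap by $c_1\gamma_1$.

To prove Theorem 2, we first attach weighted sets to the queries of an arbitrary code. These sets play the role of the supports in (4). We then bound $Z-\delta$ by a sum of terms, one for each server, and compare each term with the leakage to that server.

Implied constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. They do not depend on $c_0$, which is chosen sufficiently small at the end. We need the following estimates, proved in Appendix B. Put
$$\eta=\frac{be^{3b/4}}K,\qquad s=\max_{n,\;w\ge1}s_{n,w},\qquad\sigma=(K-1)\min_ns_{n,1},$$
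and let $u^*$ be the second largest of $u_{1,1},\dots,u_{N,1}$, counted with multiplicity.

**Lemma 1.** *Suppose that $N\ge3$ and that $\eta$ is below a suitable absolute constant. Then, for all $n$ and $1\le w\le K-1$:*

(a) $bs=O\big((e^{b\theta}-1)/K\big)=O(\theta\eta)$.

(b) $C_wu_{n,w+1}\le(1+O(\eta))\theta\sigma$ *and* $w(w+1)u_{n,w+1}=O(\theta s)$.

(c) $(1-O(\eta))\,\sigma/(1+b\sigma)\le u_{n,1}\le\sigma$.

(d) $\max\{\theta/2,\sigma/K\}\le u^*\le1$, $\;u^*=O(\theta(1+b))$, *and* $s=O(u^*)$.

### 4.2 Extracting TSC Supports from an Arbitrary Code

This subsection applies to all $N\ge2$. Fix a code, and measure the entropies of messages and answers in symbols. For a query $q$ and a set $R\subseteq[1:K]$, define
$$z_q=1-\frac{N-1}{L}H(A^{(q)}),\qquad g_q(R)=\frac{N-1}{L}I(A^{(q)};W_R).$$
The function $g_q$ is nondecreasing, with $g_q(\emptyset)=0$ and $g_q([1:K])=1-z_q$. A negative $z_q$ indicates an answer with more entropy than a TSC answer. Define the random variables
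$$z_n=z_{Q_n},\qquad S=\sum_nz_n,\qquad x_n=S-z_n .$$
Entropy is at most length, so $Z\le\mathbb ES$. Also $z_n\le1$, $x_n\le N-1$ and $\sum_nx_n=(N-1)S$.

Fix a possible value of $(M,Q_1,\dots,Q_N)$, with answers $A_1,\dots,A_N$, and let $M\notin R$. Decodability gives the basic step of the Sun–Jafar converse [2]:
$$\sum_iH(A_i|W_R)\ge H(A_1,\dots,A_N|W_R)\ge L+H(A_n|W_{R\cup\{M\}}).$$
In our notation this is
$$g_{Q_n}(R\cup\{M\})-g_{Q_n}(R)\ge x_n+\sum_{i\ne n}g_{Q_i}(R).\tag{6}$$
Taking $R=[1:K]\setminus\{M\}$ yields
$$\sum_ng_{Q_n}([1:K]\setminus\{M\})\le1-S,\qquad\text{and hence }S\le1.\tag{7}$$

For nonnegative weights $\psi(T)$ on nonempty sets, write $\psi[R]=\sum_{T\subseteq R}\psi(T)$. We use two rules to *trim* $\psi$ by an amount $\chi\ge0$. The second rule has a parameter $\alpha\in(0,1]$.

* **Rule I.** Put $\psi'=\psi-\nu$, where recursively $\nu(T)=\min\big\{\psi(T),\big(\chi-\sum_{T'\subsetneq T}\nu(T')\big)^+\big\}$.
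* **Rule II.** Put $\psi'(T)=\psi(T)\big(1-\chi|T|(|T|+1)/\alpha\big)^+$.

Under Rule I, the sum of $\nu$ along any chain of sets is at most $\chi$. To see this, consider the largest member of the chain with $\nu>0$.

For each rule we define weights $\mu_q(T)$ by induction on $|T|$. Conditional expectations on null events, and ratios $0/0$, are taken to be zero. For a query $q$ to server $n$, let
$$m_q(k)=\mathbb E[x_n^+\mid Q_n=q,M=k].$$
Put $\mu_q(\{k\})=m_q(k)$ under Rule I, and $\mu_q(\{k\})=m_q(k)\mathbf 1\{m_q(k)\ge\alpha\}$ under Rule II.

On nonempty sets avoiding $M$, let $\psi_n=\sum_{i\ne n}\mu_{Q_i}$, and let $\psi_n'$ be $\psi_n$ trimmed by $x_n^-$. For $|T|\ge2$, put
$$\mu_q(T)=\sum_{k\in T}\frac{\omega_q(k)}{\omega_q(T)}\,\mathbb E\big[\psi'_n(T\setminus\{k\})\mid Q_n=q,M=k\big].\tag{8}$$
The right side depends only on the weights of smaller sets, so the induction is valid. For the TSC code, $\mu_q$ is the unit mass on the support of a nonzero query $q$.

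**Proposition 1.** *Under either rule, $\mu_q[R]\le g_q(R)$ for all $R$, and $\sum_T\omega_q(T)\mu_q(T)\le N-1$.*

The proof is in Appendix C. Together with (7), the proposition gives
$$\sum_T\mu_q(T)\le1-z_q,\qquad\sum_n\sum_{T\not\ni M}\mu_{Q_n}(T)\le1-S.\tag{9}$$
Definition (8) also gives the identity
$$\mathbb E\sum_{T\ni M,\,|T|\ge2}\mu_{Q_n}(T)\,u_{n,|T|}=\mathbb E\sum_T\psi_n'(T)\,u_{n,|T|+1}.\tag{10}$$

### 4.3 Exact Optimality: Proof of Theorem 2

Let $b\le B$, and set
$$\epsilon=\frac1{16(1+b)},\quad\alpha=\epsilon^2,\quad c=\epsilon u^*,\quad\kappa=\min\Big\{1,\frac{(1+\epsilon)u^*}{\sigma}\Big\},\quad\Lambda=\theta(u^*+Nc).$$
Since $b(1+b)^4e^{3b/4}=O(e^b-1)$ and $e^b-1\le c_0K$, we have
$$\eta=O(c_0\epsilon^4).\tag{11}$$
Thus Lemma 1 applies.

By (3), $1-\delta-u^*$ is the sum of the $N-2$ smallest $u_{n,1}$. By Lemma 1(c,d), each of these is at least $u^*/(2(1+b))=8c$. Since $N\ge3$, we obtain
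$$\Lambda\le u^*,\qquad(N-1)\Lambda+Nc=u^*+2Nc\le1-\delta.\tag{12}$$

From now on, let $\mu=\kappa\mu^{\rm I}+(1-\kappa)\mu^{\rm II}$ be the mixture of the weights from the two rules. For a query $q$ to server $n$, define
$$\Phi_q(k)=\sum_{T\ni k,\,|T|\ge2}\mu_q(T)u_{n,|T|}-\sum_{T\not\ni k}\mu_q(T)s_{n,|T|}.$$

**Step 1: the cost of trimming.** We claim that
$$\sum_n\mathbb E\,\Phi_{Q_n}(M)\ge-\delta(1-\mathbb ES)-\Lambda\sum_n\mathbb E\,x_n^-.\tag{13}$$
Under either rule, (2) gives
$$\sum_n\sum_T\psi_n(T)u_{n,|T|+1}=\sum_n\sum_{T\not\ni M}\mu_{Q_n}(T)\,(s_{n,|T|}-\delta).$$
By (9) and (10), it suffices to show that the loss $\sum_{n,T}(\psi_n-\psi_n')(T)\,u_{n,|T|+1}$, mixed over the two rules, is at most $\Lambda\sum_nx_n^-$.

For Rule I, average the chain bound over all maximal chains in $[1:K]\setminus\{M\}$, as in Lubell's argument [9]. This gives $\sum_T\nu(T)/C_{|T|}\le x_n^-$. By Lemma 1(b), the loss is at most $(1+O(\eta))\theta\sigma\sum_nx_n^-$.

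For Rule II, the total weight of $\psi_n$ is at most $1+S^-$, and $(N-1)S^-\le\sum_nx_n^-$. By Lemma 1(b), the loss is at most
$$O(\theta s)(1+S^-)\sum_n\min\{1,x_n^-/\alpha\}\le O(\theta s/\alpha)\sum_nx_n^- .$$
This rule matters only if $\kappa<1$. In that case Lemma 1(c) gives $b\sigma\ge\epsilon/2$, while Lemma 1(a) gives $b\sigma=O(K\eta)$. Hence $1/K=O(\eta/\epsilon)$. Lemma 1(a) also gives $s=O(1/K)$ for $b\le1$ and $s=O(\eta)$ for $b\ge1$. In both ranges, $s/\alpha=O(\eta/\epsilon^3)=O(c_0\epsilon)$.

The coefficient of $\sum_nx_n^-$ in the mixed loss is therefore at most
$$\theta\big[(1+O(\eta))(1+\epsilon)u^*+O(c_0\epsilon)\big]\le\theta\big[u^*+2c+\epsilon/4\big]\le\Lambda .$$
The last step uses $\epsilon/4\le(N-1)c/2$ and $N\ge3$. This proves (13).

**Step 2: dividing the download saving among the servers.** Let $\hat u_n=\min\{u_{n,1},u^*\}$, so that $\sum_n\hat u_n=1-\delta+u^*$. Define
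$$\tilde p_n=\min\{x_n^+,S^+\},\qquad\tilde r_n=x_n^+-\tilde p_n,\qquad\tilde d_n=z_n^--\tilde r_n .$$
Checking the two signs of $S$ shows that $\tilde d_n=\min\{z_n^-,S^-\}$. Put
$$\Pi_n=\min\{1,\ \hat u_n\tilde p_n+u^*\tilde r_n\}-c\,\tilde d_n .$$
We claim that, for every realization,
$$\sum_n\Pi_n\ge(1-\delta)S+\Lambda\sum_nx_n^- .\tag{14}$$
We use (12) and the identity $\sum_nx_n^+=(N-1)S+\sum_nx_n^-$.

If $S<0$, then $\tilde r_n=x_n^+\le N-1$, so $\Pi_n\ge\Lambda x_n^++cS$. The sum of these bounds is $((N-1)\Lambda+Nc)S+\Lambda\sum_nx_n^-$, which gives (14).

If $S\ge0$, then every $\tilde d_n$ is zero and every $\Pi_n$ is nonnegative. Suppose first that some $\Pi_n$ equals $1$. At most $N-1$ of the $x_n^-$ are nonzero, and each is at most $1-S$. The right side of (14) is then at most $S+(1-S)=1$, as required. Otherwise,
$$\sum_n\Pi_n=u^*\sum_nx_n^+-\sum_n(u^*-\hat u_n)\tilde p_n\ge(1-\delta)S+u^*\sum_nx_n^-,$$
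because $\tilde p_n\le S$. This proves (14).

**Step 3: comparison with the leakage.** The following is proved in Appendix D.

**Proposition 2.** *With the parameters above, every query $q$ to server $n$ satisfies*
$$\mathbb E[\Pi_n+\Phi_q(M)\mid Q_n=q]\le\beta_n\Delta(\omega_q).$$

Combining (13), (14) and Proposition 2 gives
$$Z-\delta\le\mathbb ES-\delta\le\sum_n\mathbb E\big[\Pi_n+\Phi_{Q_n}(M)\big]\le\sum_n\beta_nI(M;Q_n)=\frac{\rho}{\gamma_1b}.$$
Thus $\rho^*\ge\mathcal L_b$. Equality of $\rho^*$, $\rho_\#$ and $\rho_0$ on $[Z^*,Z_B]$ follows from Theorem 1(i). ∎

### 4.4 Uniform Near-Optimality: Proof of Theorem 3

Only $Z>Z_B$ needs attention. Write $Z=(1-t)Z_B+t$ and $B'=B(1-\delta(B))$. Time sharing and Theorem 2 give
$$\rho_\#(Z)\le(1-t)\rho_0(Z_B)+t\gamma_1\ln K,\qquad\rho^*(Z)\ge(1-t)\rho_0(Z_B)+t\gamma_1B'.$$
Appendix B shows that $\delta(B)\le1/2$, so $B'\ge B/2\ge(c_0/2)\ln K$. Also $B\delta(B)\le Bs=O(1)$, so $\ln K-B'\le\ln(1/c_0)+O(1)$. Hence $(\ln K)/B'\le1+c_1/\ln K$ for an absolute constant $c_1$. This proves the first assertion.

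For the second, fix a code. Consider the vectors in $\mathbb R^N$ that dominate the leakage vector of some allocation of no larger cost. They form a closed convex set, because the allocations form a compact convex set and MI is continuous and convex in the channel.

Suppose that $1+c_1/\ln K$ times the leakage vector of the code lies outside this set. Then a nonnegative weight vector separates it strictly from the set. Leakages are bounded, so the weights can be perturbed to be positive. After relabeling the servers, this contradicts the first assertion. ∎

## 5 W-PIR: Two Servers and the Limit of Exact Optimality

### 5.1 Two Servers

For $N=2$, Rule I alone gives an explicit interval that does not depend on the weights.

**Theorem 4.** *If $N=2$, then $\rho^*(Z)=\rho_\#(Z)=\rho_0(Z)$ for all weights and all $Z<1/(2^{K-1}-K+1)$.*

*Proof.* We may assume $\rho_0(Z)>0$. By Appendix A, $\rho_0(Z)=\mathcal L_b(Z)$ for some $b$, and then $\delta<Z$. Iterating $C_{w-1}u_{n,w}\le C_ws_{n,w}$ gives, for $w\ge2$,
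$$C_{w-1}u_{n,w}\le\delta\sum_{j\ge2}C_j=\delta(2^{K-1}-K)\le1-\delta .$$
Lower both $u_{n,1}$ to $1-\delta$, which is their minimum by (3). This preserves (4).

Use Rule I, and let $\mu_q'=\mu_q-\nu_q$ be $\mu_q$ trimmed by $z_q^-$. Its total weight is at most one, by (9) and (17). Since $x_1=z_2$ and $x_2=z_1$, the weights $\psi'_n$ are the restriction of $\mu'_{Q_{3-n}}$ to sets avoiding $M$.

Averaging over the maximal chains that start at $\{k\}$ gives $\sum_{T\ni k}\nu_q(T)/C_{|T|-1}\le z_q^-$. Hence $\sum_{T\ni k}\nu_q(T)u_{n,|T|}\le(1-\delta)z_q^-$. Now (4), (10), (2) and (9) yield
$$
\begin{aligned}
\sum_n\beta_nI(M;Q_n)&\ge\sum_n\mathbb E\Big[\sum_{T\ni M}\mu'_{Q_n}(T)u_{n,|T|}-\sum_{T\not\ni M}\mu'_{Q_n}(T)s_{n,|T|}\Big]\\
&\ge(1-\delta)\sum_n\mathbb E[x_n^+-z_n^-]-\delta(1-\mathbb ES)=\mathbb ES-\delta .
\end{aligned}
$$
Thus every code has $\rho\ge\mathcal L_b(Z)$. ∎

**Remark 1** (Connection to the converse in [4]). For $N=K=2$, Theorem 4 covers every $D>1$. It allows both servers to leak and places no limit on the alphabet sizes.

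### 5.2 The Time-Sharing Segment Is Not Optimal

The next proposition shows that, for large $K$, the range $b\le B$ in Theorem 2 can be extended by at most an additive constant.

**Proposition 3.** *Let $N\ge3$. For all weights, $\rho^*(Z)<\rho_\#(Z)=\mathcal L_{b_\#}(Z)$ whenever $Z_{b_\#}<Z<1$. Moreover, $b_\#<\ln K+1$ once $K$ exceeds an absolute constant.*

*Proof.* We apply randomized response [10] to the pattern $\#$. With probability $1-t$, request $W_M$ from server 1 and nothing from the others. With probability $t$, request a uniformly chosen wrong message from server 1, and retrieve $W_M$ from servers 2 and 3 by the scheme of [1]. In that scheme, the two servers return the sums of the messages over two uniformly distributed subsets that differ exactly in $M$.

Only server 1 learns anything, and $\rho\le\gamma_1(\ln K-t\ln(1/t))$. The cost is at most $1+2t$. At that cost, $\mathcal L_{b_\#}$ equals $\gamma_1(\ln K-2(N-1)b_\#t)$. For small $t$, the new code therefore lies strictly below the line. Time sharing with (5) at $b_\#$ proves the first assertion.

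For $b=\ln K+1$ and large $K$, the quantity $\eta$ is small. Lemma 1(a) then gives $b\delta\le bs<1$. Hence $b(1-\delta(b))>\ln K$, and $b_\#<b$ by the monotonicity proved in Appendix A. ∎

## 6 Conclusion

For arbitrary trust weights, we determined the optimal MI tradeoff of single-round, zero-error codes on an interval next to perfect privacy. For $N\ge3$, we determined it everywhere within a factor $1+c_1/\ln K$. The exact interval may be short in terms of $D$, and the factor is most informative for large $K$ because we have not optimized the constants. We have not proved such a factor for $N=2$, nor determined the exact heterogeneous tradeoff outside the intervals above.

## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," in *Proc. IEEE FOCS*, 1995, pp. 41–50.

[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, pp. 4075–4088, 2017.

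[3] C. Tian, H. Sun, and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," *IEEE Trans. Inf. Theory*, vol. 65, no. 11, pp. 7613–7627, 2019.

[4] H.-Y. Lin, S. Kumar, E. Rosnes, A. Graell i Amat, and E. Yaakobi, "Multi-server weakly-private information retrieval," *IEEE Trans. Inf. Theory*, vol. 68, no. 2, pp. 1197–1219, 2022.

[5] C. Qian, R. Zhou, C. Tian, and T. Liu, "Improved weakly private information retrieval codes," in *Proc. IEEE ISIT*, 2022, pp. 2827–2832.

[6] W. Zhao, Y.-S. Huang, R. Zhou, and C. Tian, "Weakly private information retrieval from heterogeneously trusted servers," arXiv:2402.17940, 2024.

[7] C. Anand, J. Seshadri, P. Krishnan, and G. R. Kurri, "Converse bounds for Sun-Jafar-type weak private information retrieval," arXiv:2601.10643, 2026.

[8] H.-Y. Lin, S. Kumar, E. Rosnes, A. Graell i Amat, and E. Yaakobi, "The capacity of single-server weakly-private information retrieval," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 1, pp. 415–427, 2021.

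[9] D. Lubell, "A short proof of Sperner's lemma," *J. Combin. Theory*, vol. 1, p. 299, 1966.

[10] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, vol. 60, pp. 63–69, 1965.

## Appendix A: Proof of Theorem 1

Take any allocation, and let $h$ be the probability of the pattern $\#$. Let $a_{n,w}$ be the probability of a TSC pattern in which $F$ has weight $w$ and server $n$ has $0$ in coordinate $M$.

For $1\le w\le K-1$, server $n$ receives a vector of weight $w$ whose support avoids $M$ with probability $a_{n,w}$. It receives one whose support contains $M$ with probability $\sum_{i\ne n}a_{i,w-1}$. Applying (4) to each such query, and then using (2), gives
$$
\begin{aligned}
\frac{\rho}{\gamma_1b}&\ge\frac{h\ln K}{b}+\sum_n\sum_{w=1}^{K-1}\Big(u_{n,w}\sum_{i\ne n}a_{i,w-1}-s_{n,w}a_{n,w}\Big)\\
&=\frac{h\ln K}b+\sum_na_{n,0}s_{n,0}-\delta(1-h).
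\end{aligned}
$$
Since $s_{n,0}\ge1$ and $h+\sum_na_{n,0}\ge Z$,
$$\rho\ge\mathcal L_b(Z)+\gamma_1h\big[\ln K-b(1-\delta)\big].\tag{15}$$

For the allocation (5), the posteriors are exactly those that give equality in (4), and they are uniform for queries of weight $0$ or $K$. Moreover $h=0$, and $a_{n,0}$ is positive only for $n=n^*$. So equality holds in (15), and
$$\rho_0\ge\mathcal L_b,\qquad\rho_0(Z_b)=\mathcal L_b(Z_b).$$
For $n\ne n^*$ we have $a_{n,1}>0$, so $Z_b<1$. The leakage is positive, so $Z_b>Z^*$.

At any $Z<1$, the convex function $\rho_0$ has a subgradient $\gamma_1b'\ge0$, and $b'\le b$ if $Z<Z_b$. If $b'>0$, the supporting line of that slope is $\mathcal L_{b'}$, so $\rho_0(Z)=\mathcal L_{b'}(Z)$. If $b'=0$, then $\rho_0(Z)=0$, which is the limit of these lines as the slope tends to zero. This proves (i).

For (ii), note that
$$b(1-\delta(b))=\min_{Z\le1}\big[\rho_0(Z)/\gamma_1+b(1-Z)\big].$$
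This function of $b$ is concave, and hence continuous. It is strictly increasing because the minimum is attained at $Z_b<1$. It tends to $0$ as $b\to0$.

As $b\to\infty$, we have $u_{n,1}\le\beta_n\ln K\to0$. Hence $\delta\to1$ and $u_{n,1}/\beta_n\to\ln K$. By (3), the limit of $b(1-\delta(b))$ is at least $(N-1)\ln K>\ln K$. So $b_\#$ exists and is unique.

For $b\le b_\#$, inequality (15) gives $\rho_\#\ge\mathcal L_b$. Together with (i), this settles $Z\le Z_{b_\#}$. The line $\mathcal L_{b_\#}$ passes through $(1,\gamma_1\ln K)$, which is attained by the pattern $\#$ at server 1. Time sharing settles the remaining range. ∎

## Appendix B: Proof of Lemma 1

The map from $s_{n,w}$ to $u_{n,w}$ in (2) is increasing and concave, and it vanishes at zero. It is nonincreasing in $w$ and, by concavity, nondecreasing in $\beta_n$.

Keep $\delta$ fixed. Let $(\underline u_w,\underline s_w)$ solve (2) with every $\beta_n$ replaced by $1/b$. Let $(\bar u_w,\bar s_w)$ solve it with the linear rule $\bar u_w=\frac{K-w}w\bar s_w$. By backward induction, all four sequences are nonincreasing in $w$, and
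$$\underline u_w\le u_{n,w}\le\bar u_w,\qquad\underline s_w\le s_{n,w}\le\bar s_w .$$

**Parts (a) and (b).** By (3), $\underline u_1\le\theta$. Hence $1-e^{-b\underline s_1}\le(e^{b\theta}-1)/(K-1)\le2\theta\eta$. Thus (a) holds with $\underline s_1$ in place of $s$.

The inequalities $e^t-1\le te^t$ and $1-e^{-t}\ge te^{-t}$ give
$$C_{w-1}\underline u_w\ge C_w\underline s_w\,e^{-b(\underline u_w+\underline s_w)}.\tag{16}$$
For $w\ge2$ we have $\underline u_w\le\underline s_{w-1}/2$, and the exponent in (16) is $O(\eta)$. Therefore $C_w\underline s_w\le\frac23C_{w-1}\underline s_{w-1}$.

It follows that $\underline s_w=O((2/3)^w\underline s_1)$. Here we use $C_w\ge C_1$ for $1\le w\le K-2$, and monotonicity for $w=K-1$. Consequently $\sum_{w\ge2}b(\underline u_w+\underline s_w)=O(\eta)$. Backward induction with (16) now gives
$$\underline s_w\ge(1-O(\eta))\,\bar s_w\qquad(w\ge1).$$
This proves (a), and it shows that $(K-1)\bar s_1\le(1+O(\eta))\sigma$.

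Next, $\bar u_{w+1}\le\theta\bar s_w$ and $C_{w+1}\bar s_{w+1}=C_w\bar u_{w+1}$. So $C_w\bar s_w$ is nonincreasing, and $C_w\bar u_{w+1}\le\theta(K-1)\bar s_1$. Together with the geometric decay of $\bar s_w$, this proves (b).

**Part (c).** The lower bound follows from $u_{n,1}\ge b^{-1}\ln\big(1+(1-O(\eta))b\sigma\big)$ and $\ln(1+t)\ge t/(1+t)$.

For the upper bound, let $\phi(t)=e^t-1-t$. By (2),
$$J_{n,w}:=C_ws_{n,w}-C_{w-1}u_{n,w}=\beta_n\big[C_{w-1}\phi(u_{n,w}/\beta_n)+C_w\phi(-s_{n,w}/\beta_n)\big]\ge0 .$$
For $1\le w\le K-2$, Taylor expansion of $\phi$ at arguments of size $O(\eta)$ gives
$$
\begin{aligned}
2\beta_nJ_{n,w}&\ge(1-O(\eta))\,C_w\bar s_w^2,\\
2\beta_nJ_{n,w+1}&\le(1+O(\eta))\,C_w\bar u_{w+1}(\bar u_{w+1}+\bar s_{w+1})\le\big(\tfrac34+O(\eta)\big)C_w\bar s_w^2 .
\end{aligned}
$$
So $J_{n,w}$ is nonincreasing in $w$. The alternating sum $J_{n,1}-J_{n,2}+\cdots$ therefore lies in $[0,J_{n,1}]$.

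By (2) again,
$$C_{w-1}u_{n,w}+C_wu_{n,w+1}+J_{n,w}=C_w\Big(\delta+\sum_iu_{i,w+1}\Big),$$
and the right side does not depend on $n$. Summing over $w$ with alternating signs shows that
$$\Theta=u_{n,1}+J_{n,1}-J_{n,2}+\cdots$$
does not depend on $n$ either. For every $n$ we have $u_{n,1}\le\Theta\le u_{n,1}+J_{n,1}=(K-1)s_{n,1}$. Hence $\max_nu_{n,1}\le\Theta\le\sigma$.

**Part (d).** Since $b\sigma=O(K\eta)$ and $K\ge2$, part (c) gives $u_{n,1}\ge\sigma/K\ge\delta/2$. By (3), $\delta\le1/2$, and so $\theta/2\le u^*\le1$. Also $s\le\bar s_1=O(\sigma/K)=O(u^*)$.

If $b\theta\le1$, then $u^*\le\sigma=O(\theta)$ by (a). Otherwise $u^*\le1\le b\theta$. ∎

## Appendix C: Proof of Proposition 1

Write $G_n(R)=\sum_{i\ne n}g_{Q_i}(R)$. By (6) and the monotonicity of $g$, for $M\notin R$,
$$g_{Q_n}(R\cup\{M\})-g_{Q_n}(R)\ge(x_n+G_n(R))^+=x_n^++(G_n(R)-x_n^-)^+ .$$

We first record one property of each rule. Under Rule I, if $\psi'(T)>0$ for some $T\subseteq R$, then $\nu[R]\ge\nu[T]\ge\chi$. Hence
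$$\psi'[R]\le(\psi[R]-\chi)^+.\tag{17}$$
Under Rule II,
$$\mu_q(T)>0\quad\Longrightarrow\quad g_q(T)\ge\alpha/|T| .\tag{18}$$
For singletons, (18) holds because $g_q(\{k\})\ge m_q(k)$. Suppose that $|T|=w+1\ge2$ and $\mu_q(T)>0$. Then some realization with $Q_n=q$ and $M\in T$ has $\psi_n'(T\setminus\{M\})>0$. In this realization $x_n^-<\alpha/(w(w+1))$, and $G_n(T\setminus\{M\})\ge\alpha/w$ by induction. So $g_q(T)\ge\alpha/(w+1)$.

We now prove $\mu_q[R]\le g_q(R)$ by induction on $|R|$. Let $R'$ be a set of smaller size that avoids $M$. By the induction hypothesis, $\psi_n[R']\le G_n(R')$. We claim that
$$\psi'_n[R']\le(G_n(R')-x_n^-)^+.$$
For Rule I this follows from (17). For Rule II, (18) shows that each $T\subseteq R'$ with $\psi_n(T)>0$ satisfies $G_n(R')\ge\alpha/|T|$. Its weight is therefore multiplied by at most $(1-x_n^-/G_n(R'))^+$, and the claim follows.

Put $\tau_k(\emptyset)=\mu_q(\{k\})$. For nonempty $T\not\ni k$, put $\tau_k(T)=\mathbb E[\psi'_n(T)\mid Q_n=q,M=k]$. Taking conditional expectations gives
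$$g_q(R'\cup\{k\})-g_q(R')\ge\sum_{T\subseteq R'}\tau_k(T).\tag{19}$$
This is trivially true when $\omega_q(k)=0$.

Order $[1:K]$ at random, from last to first, by sampling without replacement with probabilities proportional to $\omega_q$. Indices of posterior zero are placed first. An index $k$ with $\omega_q(k)>0$ then comes after every element of a set $T\not\ni k$ with probability $\omega_q(k)/\omega_q(T\cup\{k\})$.

Expand $g_q(R)$ as a telescoping sum in this order, apply (19) to each increment, and average over the order. By (8), this gives
$$g_q(R)\ge\sum_{k\in R}\ \sum_{T\subseteq R\setminus\{k\}}\frac{\omega_q(k)}{\omega_q(T\cup\{k\})}\,\tau_k(T)=\mu_q[R].$$
The induction is complete.

Finally, take $R'=[1:K]\setminus\{k\}$ in (19). The left side is at most $N-1$, because $I(A^{(q)};W_k|W_{R'})\le L$. Hence
$$\sum_T\omega_q(T)\mu_q(T)=\sum_k\omega_q(k)\sum_T\tau_k(T)\le N-1 .\qquad\blacksquare$$

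## Appendix D: Proof of Proposition 2

Fix $n$ and $q$. Write $\beta,u_w,s_w,\hat u,\mu$ for $\beta_n,u_{n,w},s_{n,w},\hat u_n,\mu_q$, and put $\zeta=z_q^-$. Let $p_k$ and $r_k$ be the expectations of $\tilde p_n$ and $\tilde r_n$ given $Q_n=q$ and $M=k$. Set
$$m_k=p_k+r_k,\qquad d_k=\zeta-r_k\ge0,\qquad v_k=\hat up_k+u^*r_k .$$
Then $p_k\le1$ and $r_k\le N-1$. Also $\mu(\{k\})=\kappa_km_k$, where $\kappa_k=1$ if $m_k\ge\alpha$ and $\kappa_k=\kappa$ otherwise. By (9),
$$\sum_km_k\le1+\zeta,\qquad\sum_T\mu(T)\le1+\zeta .\tag{20}$$

Define
$$\ell_k=\min\{1,v_k\}-cd_k+\Phi_q(k).$$
By concavity of the minimum, it suffices to prove that $\sum_k\omega_q(k)\ell_k\le\beta\Delta(\omega_q)$.

Proposition 1 and Lemma 1(b,d) give
$$\sum_k\omega_q(k)\ell_k\le1+c(N-1)+O(s)-c\zeta\le O(1)-c\zeta .$$
If the right side is nonpositive, we are done. We may therefore assume $c\zeta=O(1)$, so that $1+\zeta=O(1/c)$.

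Up to a term independent of $k$, we have $\ell_k=y_k+y'_k$, where
$$y_k=\min\{1,v_k\}+cr_k,\qquad y'_k=\mu(\{k\})s_1+\sum_{T\ni k,\ 2\le|T|<K}\mu(T)(u_{|T|}+s_{|T|}).$$
Both terms are nonnegative, and $\Phi_q(k)\le y'_k$. By (20) and Lemma 1,
$$y_k\le2u^*m_k,\qquad by'_k=O(bs/c)=O(\eta/\epsilon).\tag{21}$$
Let $t=c\zeta/\beta$. We distinguish two cases.

**Case 1: $t>1/64$.** Since $t=O(b)$, we have $b=\Omega(1)$. Hence $e^b/K=O(c_0)$ and $1/(\epsilon b)=O(1)$.

Also $\zeta\ge t/(\epsilon b)\ge1/4$, so (20) gives $\sum_km_k\le5\zeta$. At most ten indices therefore have $r_k>\zeta/2$. All the other indices have $cd_k/\beta\ge t/2$.

By convexity of the exponential and $1/\beta\le b$,
$$\frac1K\sum_ke^{\min\{1,v_k\}/\beta}\le1+\frac{e^b-1}{Kb\beta}\sum_kv_k\le1+\frac{5c_0t}{\epsilon b}=1+O(c_0t).$$
With (11) and (21), this gives, for small $c_0$,
$$\frac1K\sum_ke^{\ell_k/\beta}\le e^{O(c_0)}\Big[e^{-t/2}\big(1+O(c_0t)\big)+\frac{10e^b}K\Big]\le e^{O(c_0)}\big[e^{-1/256}+O(c_0)\big]\le1 .$$
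The required inequality follows from (1).

**Case 2: $t\le1/64$.** By (1), the quantity $\sum_k\omega_k\ell_k-\beta\Delta(\omega)$ is maximized by $\omega_k\propto e^{(y_k+y_k')/\beta}$. It suffices to show that it is nonpositive for this $\omega$.

By (2) and Lemma 1(a), $e^{u_1/\beta}\le1+Kbs=O(e^{b/2})$. Therefore
$$y_k/\beta\le u_1/\beta+t/\epsilon+t\le3b/4+O(1).$$
Using (20) and (21),
$$\frac1K\sum_ke^{y_k/\beta}\le1+O(e^{3b/4})\frac bK\sum_ky_k\le1+O(\eta/\epsilon).$$
Consequently, for some $\xi=O(\eta/\epsilon)$,
$$1-\xi\le K\omega_k\le e^{b(y_k+y'_k)}\qquad\text{for all }k.\tag{22}$$

Let $\lambda(T)=\omega(T)u_{|T|}-(1-\omega(T))s_{|T|}$, with $u_1$ replaced by $\hat u$ for singletons. Bounding $\min\{1,v_k\}$ by $v_k$ gives
$$
\begin{aligned}
\sum_k\omega_k\ell_k\le{}&\sum_kp_k\big[\omega_k\hat u-(1-\omega_k)\kappa_ks_1\big]+\sum_{2\le|T|<K}\mu(T)\lambda(T)\\
&+\sum_kr_k\big[\omega_ku^*-(1-\omega_k)\kappa_ks_1\big]-c\sum_k\omega_kd_k .
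\end{aligned}\tag{23}
$$
Put $\bar d=\frac1K\sum_kd_k$. By (22), the last term of (23) is at most $-c(1-\xi)\bar d$.

By Lemma 1(c), $(K-1)\kappa_ks_1\ge\kappa\sigma\ge u^*$. The third sum in (23) is therefore at most
$$\frac{u^*}{K-1}\sum_kr_k(K\omega_k-1)=\frac{u^*}{K-1}\sum_kd_k(1-K\omega_k)\le2u^*\xi\bar d .$$

In the first sum, consider an index with $\kappa_k<1$. Then $m_k<\epsilon^2$, so $by_k\le\epsilon/8$. By (11), (21) and (22), $K\omega_k\le1+\epsilon/4$. This implies $(K-1)\omega_k\le(1+\epsilon)(1-\omega_k)$. For such an index we also have $(K-1)\kappa_ks_1\ge(1+\epsilon)u^*$, so its term is nonpositive.

The remaining terms of the first two sums form a nonnegative combination of values $\lambda(T)$. By Lemma 1(d), $\kappa\ge1/K$. So (20) bounds the total weight of this combination by
$$1+\zeta-\sum_k\kappa_kr_k\le1+\bar d .$$
Each $\lambda(T)$ is at most $\beta\Delta(\omega)$, by (4). Each is also at most $O(u^*\xi)$. Indeed, for $|T|=w$, (22) gives $\omega(T)\le w/K+\xi$, while $wu_w\le(K-w)s_w$ and both coefficients in $\lambda(T)$ are $O(u^*)$. The combination is therefore at most $\beta\Delta(\omega)+O(u^*\xi)\bar d$.

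Collecting these bounds gives
$$\sum_k\omega_k\ell_k\le\beta\Delta(\omega)+u^*\bar d\,\big[O(\xi)-(1-\xi)\epsilon\big].$$
By (11), $\xi=O(c_0\epsilon^3)$. The bracket is negative for small $c_0$, which completes the proof. ∎
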